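\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\N{\mathbb{N}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\bR{\bm{R}}
\newcommand\ReLU{\operatorname{ReLU}}
\newcommand\T[1]{\textup{(T$#1$)}}
\newcommand\Sk[1]{\textup{(S$_{#1}$)}}
\newcommand\Wk[1]{\textup{(W$_{#1}$)}}
\newcommand\Wp[1]{\textup{(W$_{#1}^+$)}}
\newcommand\Cn[1]{\textup{(C$_{#1}$)}}

\title[Conditions for Positivstellens\"atze]{Necessary and Sufficient Conditions for Positivstellens\"atze in Function Algebras over Ordered Fields}
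\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P10, 13J30, 03C64, 14P20}
\keywords{Positivstellensatz, function algebras, ordered fields, analytic functions, nested radicals}

\begin{document}

\begin{abstract}
Kim, Gehret, Ma and Mare\v{c}ek proved a strict and a weak Positivstellensatz, with universal witnesses, for algebras of functions that satisfy a list of closure axioms. The axioms require a cut-off function, and so exclude the analytic functions on the line. We characterise the rings of functions, with values in an ordered field, in which such certificates exist. When the multipliers are fixed even powers, the strict theorem holds if and only if it holds without constraints and every positive function has a multiple that is at least $1$; the weak theorem holds if and only if it holds without constraints. For more general multipliers, given by an operation that preserves the ring, either theorem holds for any number of constraints as soon as it holds for two, and two cannot be replaced by one. We also obtain universal witnesses from fewer axioms. In the strict case it suffices that positive functions have inverses and the appropriate even roots; for squares and $k$ constraints, the least depth to which square roots must then be nested in universal witnesses is $k+1$. When a cut-off is available, we reduce the length of the strict certificate from cubic to quadratic in $k$, which is the optimal order.
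\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An identity $g=t_0^2+\sum_{i=1}^kt_i^2f_i$ with $t_0>0$ makes it evident that $g$ is positive on $F=\{f_1\geq0,\ldots,f_k\geq0\}$. Whether positivity can always be explained in this way depends on the ring in which the witnesses $t_i$ are sought. Fischer \cite{Fischer11} constructed witnesses explicitly for differentiable functions. Kim, Gehret, Ma and Mare\v{c}ek \cite{KGMM} turned his construction into a strict and a weak Positivstellensatz for abstract algebras of functions with values in an ordered field. In their theorems squaring is replaced by an operation $\sigma$, and the witnesses are the values of universal terms, which depend on $k$ alone. Their work leaves two matters unsettled.
\begin{enumerate}[label=(\roman*)]
\item The closure axioms, seven in the strict case and five in the weak one, are only shown to be sufficient.
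\item Both theorems require closure under a cut-off, or \emph{gate}, which vanishes exactly on a half-line. This excludes analytic and Nash functions, for which the strict conclusion is known by approximation \cite{AAB00}.
\end{enumerate}
We address both points by means of a single induction, which runs over the number of the functions $g,f_1,\ldots,f_k$ that are nonzero at a point.

\subsection{Contributions and organization}
Section~\ref{sec:setup} fixes the axioms, and Section~\ref{sec:main} states four theorems. Theorems~\ref{thm:strict} and~\ref{thm:weak} contain the two main theorems of \cite{KGMM}; they give universal witnesses from four and three closure axioms respectively, and the first has a version without a gate. Theorem~\ref{thm:two} shows that, in a ring of functions closed under $\sigma$, each Positivstellensatz is equivalent to its case $k=2$. Theorem~\ref{thm:powers} gives criteria involving one function at a time when $\sigma$ is an even power. Section~\ref{sec:examples} presents algebras that satisfy the axioms of \cite{KGMM} for no choice of the auxiliary functions. Among them is the smallest ring of functions that contains the polynomials and satisfies the strict theorem with squares. Section~\ref{sec:optimality} records the consequences for optimization. Section~\ref{sec:length} determines the optimal order of the length of strict certificates with a gate, which answers a question of \cite[\S10]{KGMM} in the strict case, and the optimal nesting of square roots without one. The main theorems are proved in Section~\ref{sec:proofs}, and the claims about the examples in Section~\ref{sec:verification}.

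\section{Background}\label{sec:background}

For polynomials, certificates that are linear in the constraints are supplied by Putinar's theorem \cite{Putinar}, under an Archimedean hypothesis and with sums of squares as multipliers. Extensions to finitely generated algebras of functions are given in \cite{LP,MN}. Acquistapace, Andradas and Broglia dispensed with compactness for analytic and Nash functions on $\R^r$ \cite{AAB00} and for definable functions of finite differentiability in o-minimal structures \cite{AAB02}. Fischer's explicit construction \cite{Fischer11} covers definable $C^\infty$-functions if an exponential function is definable. He later proved the strict theorem for definable analytic functions \cite{Fischer13}, in expansions of the real field in which definable continuous functions of one variable are ultimately majorised by definable analytic ones.

Several of our tools have precedents. For a formally real field, every totally indefinite quadratic form is weakly isotropic as soon as the forms $\langle1,a,b,-ab\rangle$ are \cite{Prestel,ELP}. Theorem~\ref{thm:two} is an analogue for rings of functions, where zeros of the data are the main difficulty, and the example showing its sharpness is the standard four-element fan of that theory. Expressions $\varphi+\sqrt{\varphi^2+N}$ with a positive radicand are familiar from Mostowski's separation theorem \cite{Mostowski}, \cite[\S2.7]{BCR}, and from \cite{Fischer11}. Elementary symmetric polynomials are used by Averkov and Henk \cite{AH} to treat the faces of a simple polytope simultaneously. Finally, weighting the constraints by gates and then perturbing the weights, and multiplying a root by a gate to keep it in the algebra, are devices of \cite{AAB00,Fischer11,KGMM}.

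\section{The axiomatic setting}\label{sec:setup}

\subsection{Scalars and auxiliary functions}
Let $R$ be an ordered field, with $0^{-1}:=0$, and let $X$ be a set. Terms are evaluated pointwise on $R^X$. A function is called \emph{positive} if it is strictly positive at every point of its domain. We keep the labels of \cite{KGMM}; only \T{\nu3} and (A1$^-$) below do not occur there.

Let $T_0$ be the theory of ordered fields with two unary functions $\sigma,\rho$ such that $\sigma\geq0$ and
\[
\sigma(ab)=\sigma(a)\sigma(b),\qquad \rho(a)\geq0,\qquad \sigma(\rho(a))=a\qquad(a,b\geq0).
\]
The theory $T_\xi$, called $T_{\mathrm{wP}}$ in \cite{KGMM}, adds a \emph{gate}: a unary function $\xi$ with $\xi(a)=0$ for $a\leq0$ and $\xi(a)>0$ for $a>0$. The theory $T_\nu$ adds instead a binary function $\nu$ such that
\begin{enumerate}[leftmargin=4em]
\item[\T{\nu1}] $\nu(a,b)>0$ if $a>0$ or $b>0$;
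\item[\T{\nu2}] $\nu(a,b)\leq b$ if $a\leq0<b$;
\item[\T{\nu3}] $\nu(a,b)\geq a$ if $a,b>0$.
\end{enumerate}
We write $\bR$ for the expanded field.

\subsection{The closure axioms}
The following conditions concern a set $A\subseteq R^X$ and arbitrary $f,g\in A$.
\begin{enumerate}[leftmargin=4em]
\item[(A0)] $A$ is a subring of $R^X$ containing $1$.
\item[(A1)] If $f$ is positive, then $f^{-1}\in A$.
\item[(A1$^-$)] If $f$ is positive, then $cf\geq1$ for some $c\in A$.
\item[(A2)] $\xi(f)\in A$.
\item[(A3s)] If $f$ is positive, then $\sigma(f),\rho(f)\in A$.
\item[(A3w)] If $f\geq0$, then $\sigma(f),\ \rho(f)\xi(f)\in A$.
\item[(A$\nu$)] If $\max(f,g)$ is positive, then $\nu(f,g)\in A$.
\end{enumerate}
The strict package (AsP) of \cite{KGMM} consists of (A0), (A1), (A2), (A3s), (A$\nu$), an axiom (A$\delta$) for a further function symbol, and a quotient axiom (A4s). The weak package (AwP) consists of (A0), (A2), (A3w) and two quotient axioms: (A4w) requires $\xi(-f)/f\in A$, and (A5w) requires $\xi(g^2)\xi(g+4f)/(g+f)\in A$ whenever $\{f\geq0\}\subseteq\{g\geq0\}$.

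\begin{example}[The main example]\label{ex:main}
Let $R$ be real closed and $d\geq1$ an integer, and put
\[
\sigma(a)=a^{2d},\qquad \rho(a)=|a|^{1/(2d)},\qquad \nu(a,b)=a+\sqrt{a^2+b^2}.
\]
This is a model of $T_\nu$; for \T{\nu2}, note that $\sqrt{a^2+b^2}\leq b-a$ if $a\leq0<b$. A ring $A$ that is closed under square roots of positive functions satisfies (A$\nu$), because $f^2+g^2$ is positive whenever $\max(f,g)$ is.
\end{example}

\begin{definition}
Let $\bR\models T_0$ and $k\geq0$, and write $F:=\bigcap_{i=1}^k\{f_i\geq0\}$. The set $A$ satisfies \Sk{k} if, for all $g,f_1,\ldots,f_k\in A$ with $F\subseteq\{g>0\}$, there are positive $t_0,\ldots,t_k\in A$ with
\begin{equation}\label{eq:S}
g=\sigma(t_0)+\textstyle\sum_{i=1}^k\sigma(t_i)f_i .
\end{equation}
It satisfies \Wk{k} if, whenever $F\subseteq\{g\geq0\}$, there are nonnegative $t_{-1},t_0,\ldots,t_k\in A$ with
\begin{equation}\label{eq:W}
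\sigma(t_{-1})\,g=\sigma(t_0)+\textstyle\sum_{i=1}^k\sigma(t_i)f_i,\qquad\{t_{-1}=0\}=\{g=0\}.
\end{equation}
It satisfies \Wp{k} if one can moreover arrange that $\{t_i=0\}=\{g=0\}$ for every $i$. Terms $\tilde t_i(z_0,\ldots,z_k)$ \emph{witness} one of these properties in $A$ if one may always take $t_i=\tilde t_i(g,f_1,\ldots,f_k)$.
\end{definition}

Taking $f_k=0$ shows that each property for $k$ implies the same property for $k-1$.

\section{Main results}\label{sec:main}

\begin{theorem}[Strict Positivstellensatz]\label{thm:strict}
Let $k\geq0$.
\begin{enumerate}
\item There are terms in the language of $T_\nu$ that witness \Sk{k} whenever $\bR\models T_\nu$ and $A$ satisfies \textup{(A0)}, \textup{(A1)}, \textup{(A3s)} and \textup{(A$\nu$)}.
\item There are terms in the language of $T_\xi$ that witness \Sk{k} whenever $\bR\models T_\xi$ and $A$ satisfies \textup{(A0)}, \textup{(A1)}, \textup{(A3s)} and \textup{(A2)}.
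\end{enumerate}
\end{theorem}

\begin{theorem}[Weak Positivstellensatz]\label{thm:weak}
Let $k\geq0$. There are terms in the language of $T_\xi$, not involving inversion, that witness \Wp{k} whenever $\bR\models T_\xi$ and $A$ satisfies \textup{(A0)}, \textup{(A2)} and \textup{(A3w)}.
\end{theorem}

Thus (A4s), (A$\delta$) and (A$\nu$) may be deleted from \cite[Theorem~4.1]{KGMM}. Alternatively, (A2), (A4s) and (A$\delta$) may be deleted, provided that \T{\nu3} holds, as it does for both of the explicit choices of $\nu$ in that paper. Likewise (A4w) and (A5w) may be deleted from \cite[Theorem~4.2]{KGMM}. The next two theorems give conditions that are also necessary.

\begin{theorem}[Two constraints suffice]\label{thm:two}
Let $\bR\models T_0$ and let $A\subseteq R^X$ satisfy \textup{(A0)}.
\begin{enumerate}
\item Suppose that $\sigma(f)\in A$ for all positive $f\in A$. Then $A$ satisfies \Sk{k} for every $k$ if and only if it satisfies \Sk{2}.
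\item Suppose that $\sigma(f)\in A$ for all nonnegative $f\in A$. Then $A$ satisfies \Wp{k} for every $k$ if and only if it satisfies \Wk{2}.
\end{enumerate}
In neither statement can $2$ be replaced by $1$.
\end{theorem}

\begin{theorem}[Even powers]\label{thm:powers}
Let $R$ be any ordered field, let $\sigma(a)=a^{2d}$ with $d\geq1$ an integer, and let $A\subseteq R^X$ satisfy \textup{(A0)}.
\begin{enumerate}
\item $A$ satisfies \Sk{k} for every $k$ if and only if it satisfies \textup{(A1$^-$)} and every positive element of $A$ has a positive $2d$-th root in $A$.
\item $A$ satisfies \Wp{k} for every $k$ if and only if it satisfies \Wk{0}.
\end{enumerate}
\end{theorem}

The properties in Theorem~\ref{thm:powers} do not mention $\rho$, and are unaffected when $R$ is enlarged to its real closure.

\begin{remark}[The role of the gate]
The weak theorem with squares forces a form of (A2). Indeed, \Wk{0} applied to $f^2$ gives $t_0=t_{-1}|f|$, so that $t_0+t_{-1}f\in A$ is zero on $\{f\leq0\}$ and positive on $\{f>0\}$. It therefore fails for the analytic functions on $\R$.
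\end{remark}

\subsection{The universal terms}\label{sec:terms}
Put $n:=k+1$, $y_i:=-z_i$ for $1\leq i\leq k$, and $y_n:=z_0$. Let
\[
K:=\textstyle\sum_{i=1}^n(1+y_i^2),\qquad \kappa(a):=a/(1+a),
\]
and let $N_j$ be the $j$-th elementary symmetric polynomial in $\kappa(y_1^2),\ldots,\kappa(y_n^2)$, with $N_{n+1}:=0$. We use the same letters for these terms and for their values.

\begin{definition}[The strict construction without a gate]\label{def:nu}
Put $\varphi_0:=0$ and, for $j=1,\ldots,n$,
\[
e_j:=\kappa\bigl(\nu(\varphi_{j-1},N_j)\bigr)\,\kappa\bigl(\varphi_{j-1}^2+N_j^2\bigr),\qquad
a_{ij}:=\nu\bigl(y_i,e_j^2/K\bigr),\qquad
\varphi_j:=\frac{\sum_ia_{ij}y_i}{\sum_ia_{ij}} .
\]
With $a_i:=a_{in}$, put
\begin{equation}\label{eq:t}
\tilde t_0:=\rho\bigl(\textstyle\sum_{i=1}^na_iy_i/a_n\bigr),\qquad \tilde t_i:=\rho(a_i/a_n)\quad(1\leq i\leq k).
\end{equation}
\end{definition}

\begin{definition}[The constructions with a gate]\label{def:xi}
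Put $h:=\sum_{i=1}^n\xi(y_i)y_i$ and $a_i:=K\xi(y_i)+h$. The strict terms are given by \eqref{eq:t}. For the weak terms, put
\begin{equation}\label{eq:b}
b_{-1}:=z_0^2a_n,\qquad b_0:=z_0^2\textstyle\sum_{i=1}^na_iy_i,\qquad b_i:=z_0^2a_i\quad(1\leq i\leq k),
\end{equation}
and $\tilde t_i:=\rho(b_i)\prod_{l=-1}^k\xi(b_l)$ for $-1\leq i\leq k$.
\end{definition}

\subsection{The idea of the proofs}
The hypothesis of \Sk{k} says that $m:=\max_iy_i$ is positive, and the task is to find positive weights with $\sum_ia_iy_i>0$. Given a positive threshold $e\in A$, either $\nu$ or \Sk{2} produces weights that succeed on $\{m\geq e\}$. However, $m$ need not lie in $A$, and no threshold below $m$ is at hand. We construct one in stages. Weights that succeed where at most $j-1$ of the $y_i$ are nonzero yield a threshold $e_j$ that is below $m$ where at most $j$ of them are nonzero, and this threshold yields the next weights. The weak parts of Theorems~\ref{thm:two} and~\ref{thm:powers} follow by carrying out the same argument in a ring of fractions on $\{g\neq0\}$.

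\section{Examples}\label{sec:examples}

\subsection{Polynomials and square roots}
Fix $r\geq1$, and let $P_r$ be the smallest ring of functions $\R^r\to\R$ that contains the polynomials and is closed under square roots of positive functions.

\begin{corollary}\label{cor:poly}
With $\sigma(a)=a^2$, the ring $P_r$ satisfies \Sk{k} for every $k$, and it is the smallest ring of functions on $\R^r$ that contains the polynomials and does so. It fails \textup{(A1)}, and it fails \textup{(A2)} for every gate.
\end{corollary}

Hence a polynomial that is positive on a basic closed semialgebraic set, compact or not, has a certificate \eqref{eq:S} whose witnesses are formed from polynomials by ring operations and square roots of positive functions, with no division.

\subsection{Analytic and smooth functions}
\begin{corollary}\label{cor:analytic}
With the auxiliary functions of Example~\ref{ex:main}, the terms of Definition~\ref{def:nu} witness \Sk{k} in each of the following algebras:
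\begin{enumerate}[label=\textup{(\alph*)}]
\item the analytic functions on an open subset of a real Banach space;
\item the definable analytic functions on a definable open set, in any expansion of the real field;
\item the definable $C^\infty$-functions on a definable open set, in any definably complete expansion of a real closed field.
\end{enumerate}
In \textup{(b)} and \textup{(c)}, definable families of data give definable families of witnesses.
\end{corollary}

Part (b) needs no majorisation hypothesis, and part (c) no exponential function; compare \cite{Fischer13,Fischer11}. For the mere existence of witnesses one could also adapt the Nash argument of \cite{AAB00} to the set $\Omega_k$ of Section~\ref{sec:length} and compose with the data. Here the witnesses are given by formulas.

\subsection{Piecewise polynomial functions}
Let $\ReLU(a):=\max(a,0)$.

\begin{corollary}\label{cor:relu}
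Let $A$ be the smallest ring of functions on $\R^2$ that contains the polynomials and is closed under $\ReLU$. With $\sigma=\rho=\xi=\ReLU$, Theorem~\ref{thm:weak} applies to $A$. There is no choice of auxiliary functions for which $A$ satisfies \textup{(AwP)}.
\end{corollary}

\section{Certificates of lower bounds and of optimality}\label{sec:optimality}

The reformulation in \cite[Corollary~6.1]{KGMM} carries over to the algebras considered here.

\begin{corollary}
Let $\bR\models T_0$, let $A$ satisfy \textup{(A0)} and contain the constants, and let $g,f_1,\ldots,f_k\in A$. Under \Sk{k}, a constant $L$ satisfies $g>L$ on $F$ if and only if $g-L$ has a certificate \eqref{eq:S}. Under \Wk{k}, a point $x^\star\in F$ minimises $g$ on $F$ if and only if $g-g(x^\star)$ has a certificate \eqref{eq:W}.
\end{corollary}

\begin{proof}
The certificates exist by hypothesis. Conversely, by Lemma~\ref{lem:scalar}, the right-hand side of \eqref{eq:S} is positive on $F$. The right-hand side of \eqref{eq:W} is nonnegative on $F$, while its left-hand side is negative wherever the certified function is.
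\end{proof}

\section{The length and the height of the universal terms}\label{sec:length}

The possible real values of data satisfying the strict hypothesis form the open set
\[
\Omega_k:=\{z\in\R^{k+1}:z_0>0\text{ or }z_i<0\text{ for some }i\geq1\}.
\]
In the coordinates $y$ of Section~\ref{sec:terms}, it is $\R^n\setminus(-\infty,0]^n$.

\subsection{Length}
The \emph{length} of a term is its number of symbols. A \emph{straight-line program} may reuse intermediate results, and its size is its number of operations. The strict certificate of \cite[Proposition~7.1]{KGMM} has length $72k^3+O(k^2)$.

\begin{proposition}\label{prop:length}
Let $k\geq1$.
\begin{enumerate}
\item The terms of Definition~\ref{def:nu} are computed by a straight-line program of size $O(k^2)$, and those of Definition~\ref{def:xi} by one of size $O(k)$.
\item The strict terms of Definition~\ref{def:xi} have total length $O(k^2)$.
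\item Any terms with the property in Theorem~\ref{thm:strict}\textup{(2)}, or with that in \cite[Theorem~4.1]{KGMM}, have total length at least $k^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Expanding $\prod_i(1+\kappa(y_i^2)Z)$ one factor at a time gives all the $N_j$ in $O(n^2)$ operations, and each of the $n$ stages then takes $O(n)$ operations. In Definition~\ref{def:xi}, once $K$, $h$, $\sum_ia_iy_i$ and $\prod_l\xi(b_l)$ are shared, each index costs $O(1)$ operations. Each $a_i$ there has length $O(k)$, so the strict terms have length $O(k)$ for $i\geq1$ and $O(k^2)$ for $i=0$.

For (3), take $A=C^0(\Omega_k,\R)$ with the auxiliary functions of \cite[Example~3.3]{KGMM}, for which $\sigma(a)=a^2$ and (AsP) holds, and take the coordinates as data. The terms define continuous functions $t_i$ with $z_0=t_0^2+\sum_it_i^2z_i$. Fix $i\geq1$. At the point with $z_0=-1$, $z_i=-\eta<0$ and all other coordinates zero, we have $t_i^2\geq1/\eta$. Hence $z_i$ occurs in $\tilde t_i$. If some $z_l$ with $l\neq0,i$ did not occur, the same inequality would hold with $z_l=-1$. But those points converge in $\Omega_k$ as $\eta\downarrow0$, which contradicts continuity. So each of $\tilde t_1,\ldots,\tilde t_k$ contains each of $z_1,\ldots,z_k$.
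\end{proof}

\subsection{Nested square roots}
A \emph{radical expression} is built from the coordinates and real constants by ring operations, and by inverses and square roots of functions that are positive on $\Omega_k$. Its \emph{height} is the depth to which square roots are nested in it. Definition~\ref{def:nu} gives witnesses of height $O(k)$ for squares. We now determine the least possible height.

\begin{theorem}\label{thm:height}
Let $k\geq0$.
\begin{enumerate}
\item There are positive radical expressions $s_0,\ldots,s_k$, with rational constants and at most $k$ distinct square roots in all, such that $z_0=s_0+\sum_{i=1}^ks_iz_i$ on $\Omega_k$. The witnesses $t_i=\sqrt{s_i}$ thus have height at most $k+1$.
\item If radical expressions satisfy $z_0=t_0^2+\sum_{i=1}^kt_i^2z_i$ on $\Omega_k$, then some $t_i$ has height at least $k+1$.
\end{enumerate}
\end{theorem}

The identity in (1), together with the positivity of the $s_i$, the radicands and the denominators, is a first-order statement, and so holds over every real closed field. These expressions therefore witness \Sk{k} for squares in every ring of functions closed under inverses and square roots of positive functions.

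\begin{proof}[Proof of \textup{(1)}]
Write $u\lesssim v$ if $u\leq Cv$ with $C>0$ independent of the point of $\Omega_k$, and $u\asymp v$ if $u\lesssim v\lesssim u$. At each point, list the $y_i$ by decreasing absolute value, and call these absolute values $\lambda_1\geq\cdots\geq\lambda_n$. Put $\lambda_{n+1}:=0$, $m:=\max_iy_i>0$ and $\mu_j:=\max(m,\lambda_j)$; thus $\mu_n=m$. A coordinate of absolute value greater than $m$ is negative. Hence:
\begin{equation}\label{eq:star}
\text{if $m<\mu_j$, the first $j$ coordinates in the list are $\leq-\mu_j$, and $m\leq\lambda_{j+1}$.}
\end{equation}
The $j$-th elementary symmetric polynomial $E_j$ in $y_1^2,\ldots,y_n^2$ satisfies $E_j\asymp\lambda_1^2\cdots\lambda_j^2$.

For $j=1,\ldots,n$ we construct $\varepsilon_j\in(0,1)$ and, using $j-1$ square roots in all, expressions $D_j$ and $\psi_j$, where $\psi_j$ is a combination of the $y_i$ with positive coefficients, such that
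\begin{enumerate}[label=(\alph*)]
\item $D_j\asymp\mu_j^2$ and $|\psi_j|\lesssim\mu_j$;
\item on $\{\lambda_{j+1}\leq\varepsilon_j\mu_j\}$, we have $\psi_j\gtrsim\mu_j$ if $m=\mu_j$, and $-\psi_j\gtrsim\mu_j$ if $m<\mu_j$.
\end{enumerate}
For $j=n$, (b) says that $\psi_n=\sum_ia_iy_i$ is positive, and then $s_0:=\psi_n/a_n$ and $s_i:=a_i/a_n$ are as required. For $j=1$, take $D_1:=E_1$, $\psi_1:=\sum_iy_i$ and $\varepsilon_1:=1/(2n)$.

\emph{The construction of $D_{j+1}$.} Let $j<n$, and put
\[
G:=\frac{E_{j+1}}{D_1\cdots D_j},\qquad \tau:=\sqrt{\psi_j^2+G},\qquad D:=D_{j+1}:=\tau(\tau+\psi_j).
\]
Then $G\asymp\lambda_{j+1}^2\prod_{l\leq j}(\lambda_l/\mu_l)^2$, so $\tau\lesssim\mu_j$. Also $G/2\leq D\leq2\tau^2$, because $2D=(\tau+\psi_j)^2+G$ and $|\psi_j|\leq\tau$. We claim that $\tau\asymp\mu_j$, so that the radicand is positive, and that $D\asymp\mu_{j+1}^2$.
\begin{itemize}
\item If $\lambda_{j+1}>\varepsilon_j\mu_j$, then $\lambda_l/\mu_l\geq\varepsilon_j$ for $l\leq j$. Thus $G\asymp\mu_j^2\asymp\mu_{j+1}^2$, and both claims follow.
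\item If $\lambda_{j+1}\leq\varepsilon_j\mu_j$ and $m=\mu_j$, then $\psi_j\asymp\mu_j=\mu_{j+1}$, and both claims follow.
\item If $\lambda_{j+1}\leq\varepsilon_j\mu_j$ and $m<\mu_j$, then $\tau\geq-\psi_j\gtrsim\mu_j$. By \eqref{eq:star}, $\mu_l=\lambda_l$ for $l\leq j+1$, so $G\asymp\mu_{j+1}^2$. Finally $G/2\leq D=\tau G/(\tau-\psi_j)\leq G$.
\end{itemize}

\emph{The construction of $\psi_{j+1}$.} Write $\mu:=\mu_{j+1}$, and fix an integer multiple $\theta$ of $\tau$ with $\theta\geq2\mu_j$. For a positive integer $M$, to be chosen, put
\[
a_i:=\frac{D}{D+y_i^2}\Bigl(\frac{\theta}{\theta-y_i}\Bigr)^{M},\qquad\psi_{j+1}:=\sum_ia_iy_i .
\]
The denominators are positive, and
\begin{equation}\label{eq:weights}
a_i|y_i|\leq\min\bigl(|y_i|,\sqrt D,D/|y_i|\bigr)\ \text{ if }y_i<0,\qquad 0\leq a_iy_i\leq2^Mm\ \text{ if }y_i\geq0 .
\end{equation}
This gives (a). Choose $c\in(0,1)$ with $D/(D+\mu^2)\geq c$, and put $\varepsilon:=\varepsilon_{j+1}:=3^{-M}c/(2n)$. Consider a point with $\lambda_{j+2}\leq\varepsilon\mu$.

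Suppose that $m=\mu$. We claim that every negative summand $a_iy_i$ has absolute value at most $Cm^2/\theta+\varepsilon m$, with $C$ independent of $M$. If $m=\mu_j$, this follows from \eqref{eq:weights} and $\sqrt D\asymp m\asymp\theta$. If $m<\mu_j$, then by \eqref{eq:star} each of the first $j$ coordinates in the list contributes at most $D/\mu_j\lesssim m^2/\theta$. The next coordinate equals $m$, and the remaining ones have absolute value at most $\varepsilon m$. This proves the claim. A coordinate equal to $m$ contributes at least $cm(1+Mm/\theta)$. Choosing $M\geq nC/c$, we obtain
\[
\psi_{j+1}\geq cm+(cM-nC)m^2/\theta-n\varepsilon m\geq c\mu/2 .
\]

Suppose instead that $m<\mu$. By \eqref{eq:star} for $j+1$, some coordinate equals $-\mu$, and $m\leq\varepsilon\mu$. Since $\theta\geq2\mu$,
\[
\psi_{j+1}\leq-c(2/3)^M\mu+n2^M\varepsilon\mu=-\tfrac c2(2/3)^M\mu .
\]
Thus (b) holds for $j+1$, and $\tau$ is the only new square root.
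\end{proof}

\begin{proof}[Proof of \textup{(2)}]
Suppose that every $t_i$ has height at most $k$. Clearing denominators by means of $\sqrt{p/q}=\sqrt{pq}/q$, we obtain rings $\R[y]=B_0\subseteq\cdots\subseteq B_k$ of functions on $\Omega_k$, where $B_{j+1}$ is generated over $B_j$ by the square roots of finitely many positive elements, and an identity
\begin{equation}\label{eq:cleared}
q^2y_n=u_0^2-\textstyle\sum_{i=1}^ku_i^2y_i,\qquad q,u_i\in B_k,\quad q>0 .
\end{equation}
For $0\leq j\leq k$, the face $\Gamma_j:=\{y_1,\ldots,y_j<0,\ y_{j+1}=\cdots=y_n=0\}$ lies in the closure of $\Omega_k$. We claim that there is an open box $U_j$, centred at a point of $\Gamma_j$, such that every element of $B_j$ agrees on $U_j\cap\Omega_k$ with an analytic function on $U_j$.

This is clear for $j=0$. Assume it for some $j<k$, and shrink $U_j$ so that $y_1,\ldots,y_j<0$ on it. Consider the extensions to $U_j$ of the radicands that generate $B_{j+1}$. On the connected slice $U_j\cap\{y_l=0\text{ for }l>j+1\}$ their product is analytic, and it is positive where $y_{j+1}>0$. It is therefore nonzero at some point of the slice with $y_{j+1}<0$. This point lies in $\Gamma_{j+1}$, hence in the closure of $\Omega_k$, so each extended radicand is strictly positive there. Their square roots are analytic on a small box $U_{j+1}\subseteq U_j$ around it, which proves the claim.

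By analytic continuation, \eqref{eq:cleared} holds throughout $U_k$. This box meets $(-\infty,0)^n$ in a nonempty open set, on which the extension of $q$ is not identically zero. At a point of that set with $q\neq0$, the left-hand side is negative and the right-hand side is nonnegative, a contradiction.
\end{proof}

\section{Proofs of the Positivstellens\"atze}\label{sec:proofs}

\subsection{Positive combinations}

\begin{lemma}[{\cite[Lemma~8.1]{KGMM}}]\label{lem:scalar}
In a model of $T_0$ we have $\sigma(0)=\rho(0)=0$, and $\sigma(a),\rho(a)>0$ for $a>0$.
\end{lemma}

\begin{proof}
First, $\sigma(1)=\sigma(1)\sigma(\rho(1))=\sigma(\rho(1))=1$. Hence $\sigma(a)\sigma(a^{-1})=1$, and $\sigma(a)>0$, for $a>0$. Now $\sigma(\rho(0))=0$ forces $\rho(0)=0$ and $\sigma(0)=0$, and so $\rho(a)\neq0$ for $a>0$.
\end{proof}

Let $Y$ be a set and let $B\subseteq R^Y$ satisfy (A0). Call $y\in B^n$ \emph{admissible} if $\max_iy_i$ is positive. \emph{Weights for $y$} are positive $a_1,\ldots,a_n\in B$ such that $\sum_ia_iy_i$ is positive. We say that $B$ satisfies \Cn{n} if every admissible $n$-tuple has weights. Neither admissibility nor, under (A1), the existence of weights is affected when the $y_i$ are multiplied by positive elements of $B$. We define $K$ and $N_j$ from $y$ as in Section~\ref{sec:terms}; note that $K>\sum_i|y_i|$.

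\begin{lemma}\label{lem:perturb}
Let $y\in B^n$, let $c_1,\ldots,c_n\in B$ be nonnegative, and put $h:=\sum_ic_iy_i$ and $a_i:=Kc_i+h$. Then all the $a_i$, and $\sum_ia_iy_i$, are positive on $\{h>0\}$.
\end{lemma}

\begin{proof}
We have $a_i\geq h$ and $\sum_ia_iy_i=h\,(K+\sum_iy_i)$.
\end{proof}

The following lemma is the induction described in Section~\ref{sec:main}.

\begin{lemma}\label{lem:induction}
Let $B$ satisfy \textup{(A0)} and \textup{(A1)}, let $y\in B^n$ be admissible, and put $m:=\max_iy_i$. Assume that
\begin{enumerate}[leftmargin=3em]
\item[\textup{(L)}] for every admissible pair $(\varphi,N)$ with $N\geq0$, there is $e\in B$ with $0<e\leq\max(\varphi,N)$;
\item[\textup{(M)}] for every positive $e\in B$, there are positive $a_1,\ldots,a_n\in B$ with $\sum_ia_iy_i>0$ on $\{m\geq e\}$.
\end{enumerate}
Starting from $\varphi_0:=0$, for $j=1,\ldots,n$ choose $e_j$ by \textup{(L)} for $(\varphi_{j-1},N_j)$, choose $a_{1j},\ldots,a_{nj}$ by \textup{(M)} for $e_j$, and put $\varphi_j:=\sum_ia_{ij}y_i/\sum_ia_{ij}$. Then every step is possible, and $a_{1n},\ldots,a_{nn}$ are weights for $y$.
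\end{lemma}

\begin{proof}
The $N_j$ are nonnegative elements of $B$, and $Z_j:=\{N_{j+1}=0\}$ is the set of points at which at most $j$ of the $y_i$ are nonzero. Thus $Z_0=\varnothing$ and $Z_n=Y$. Moreover,
\begin{equation}\label{eq:N}
N_j\leq m\quad\text{on }Z_j\qquad(1\leq j\leq n).
\end{equation}
Indeed, at a point of $Z_j$, either $N_j=0$ or $N_j$ is the product of all the nonzero $\kappa(y_i^2)$. These factors are less than $1$, and one of them is $\kappa(m^2)\leq m$.

We show by induction that $\varphi_j\in B$, that $\varphi_j\leq m$ on $Y$, and that $\varphi_j>0$ on $Z_j$. This is clear for $j=0$. Assume it for $j-1$. Then $\varphi_{j-1}>0$ wherever $N_j=0$, so (L) applies. By \eqref{eq:N}, $e_j\leq\max(\varphi_{j-1},N_j)\leq m$ on $Z_j$, and hence $\varphi_j>0$ on $Z_j$ by (M). Finally, $\varphi_j\in B$ by (A1), and $\varphi_j\leq m$ because $\varphi_j$ is a convex combination of the $y_i$. The case $j=n$ is the assertion.
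\end{proof}

\subsection{Proof of the strict Positivstellensatz}

\begin{lemma}\label{lem:nu}
Let $\bR\models T_\nu$ and let $B$ satisfy \textup{(A0)}, \textup{(A1)} and \textup{(A$\nu$)}. For every admissible $y\in B^n$, the functions $a_i$ of Definition~\ref{def:nu} are weights for $y$.
\end{lemma}

\begin{proof}
It suffices to check that the formulas of the definition provide (L) and (M).

Let $(\varphi,N)$ be as in (L). The functions $\nu(\varphi,N)$ and $\varphi^2+N^2$ are positive elements of $B$, and hence so is $e:=\kappa(\nu(\varphi,N))\kappa(\varphi^2+N^2)$. Where $\varphi\leq0$, \T{\nu2} gives $e\leq\nu(\varphi,N)\leq N$. Where $\varphi>0$, put $\mu:=\max(\varphi,N)$; then $e\leq2\mu^2/(1+2\mu^2)\leq\mu$.

Let $e\in B$ be positive. Then $a_i:=\nu(y_i,e^2/K)$ is a positive element of $B$. We have $a_iy_i\geq y_i^2$ where $y_i>0$, by \T{\nu3}, and $a_iy_i\geq-e^2|y_i|/K$ where $y_i\leq0$, by \T{\nu2}. On $\{m\geq e\}$ it follows that $\sum_ia_iy_i\geq m^2-e^2\sum_i|y_i|/K>0$.
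\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
If $F\subseteq\{g>0\}$, then $y=(-f_1,\ldots,-f_k,g)$ is admissible. In case (1), the $a_i$ are weights for $y$ by Lemma~\ref{lem:nu}. In case (2), $h=\sum_i\xi(y_i)y_i$ is positive, so the $a_i$ of Definition~\ref{def:xi} are weights by (A2) and Lemma~\ref{lem:perturb}. In both cases the functions $t_i$ given by \eqref{eq:t} are positive elements of $A$, by (A1), (A3s) and Lemma~\ref{lem:scalar}, and
\[
\sigma(t_0)+\sum_{i=1}^k\sigma(t_i)f_i=\frac{a_ng-\sum_{i=1}^ka_if_i}{a_n}+\sum_{i=1}^k\frac{a_i}{a_n}f_i=g.\qedhere
\]
\end{proof}

\subsection{Proof of the weak Positivstellensatz}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $F\subseteq\{g\geq0\}$ and $Y:=\{g\neq0\}$. The tuple $y=(-f_1,\ldots,-f_k,g)$ is admissible on $Y$, so $h>0$ there. By Lemma~\ref{lem:perturb}, the functions $b_i\in A$ of \eqref{eq:b} satisfy
\begin{equation}\label{eq:bid}
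b_{-1}g=b_0+\textstyle\sum_{i=1}^kb_if_i,\qquad b_i>0\text{ on }Y,\qquad b_i=0\text{ off }Y\qquad(-1\leq i\leq k).
\end{equation}
Put $\Pi:=\prod_l\xi(b_l)$. Then $t_i=\rho(b_i)\xi(b_i)\prod_{l\neq i}\xi(b_l)$ lies in $A$ by (A2) and (A3w), is positive on $Y$, and vanishes off $Y$. Since $\sigma(t_i)=b_i\sigma(\Pi)$, multiplying the identity in \eqref{eq:bid} by $\sigma(\Pi)$ gives \eqref{eq:W}.
\end{proof}

\subsection{The reduction to two constraints}

\begin{lemma}\label{lem:three}
If $B$ satisfies \textup{(A0)}, \textup{(A1)} and \Cn{3}, then it satisfies \Cn{n} for every $n\geq1$.
\end{lemma}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:induction}. For (L), take weights $a,b,c$ for $(\varphi,N,0)$, and put $e:=(a\varphi+bN)/(a+b)$.

We prove (M) for all tuples, admissible or not, by induction on $n$. For $n=1$, take $a_1=1$. Let $n\geq2$ and let $e\in B$ be positive. The triple $\bigl(y_1,\,y_2,\,(y_1-e)(y_2-e)\bigr)$ is admissible, since its last entry is positive where $y_1,y_2\leq0$. Take weights $a,b,c$ for it, divided by $a+b$ so that $a+b=1$, and put
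\[
y':=ay_1+by_2,\qquad w:=y'+c(y_1-e)(y_2-e)>0,\qquad e':=ew/(e+w).
\]
Then $0<e'\leq\min(e,w)$. Where both $y_1,y_2\geq e$, we have $y'\geq e$. Where exactly one of them is at least $e$, we have $(y_1-e)(y_2-e)\leq0$ and so $y'\geq w$. Consequently
\[
\{\max(y_1,\ldots,y_n)\geq e\}\subseteq\{\max(y',y_3,\ldots,y_n)\geq e'\}.
\]
Apply the inductive hypothesis to $(y',y_3,\ldots,y_n)$ and $e'$, and substitute $y'=ay_1+by_2$.
\end{proof}

For $Y\subseteq X$, let $A_Y\subseteq R^Y$ consist of the restrictions of the quotients $a/b$ with $a,b\in A$ and $b>0$ on $Y$. If $A$ satisfies (A0), then $A_Y$ satisfies (A0) and (A1). By clearing denominators, weights in $A_Y$ may always be taken to be restrictions of elements of $A$.

\begin{lemma}\label{lem:local}
Let $\bR\models T_0$ and let $A$ satisfy \textup{(A0)} and \Wk{0}. If $A_{\{g\neq0\}}$ satisfies \Cn{k+1} for every $g\in A$, then $A$ satisfies \Wp{k}.
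\end{lemma}

\begin{proof}
Let $F\subseteq\{g\geq0\}$ and $Y:=\{g\neq0\}$. Choose $a_i\in A$ whose restrictions are weights for $(-f_1,\ldots,-f_k,g)$ on $Y$. Then \eqref{eq:b} defines $b_i\in A$ satisfying \eqref{eq:bid}. By \Wk{0}, there are nonnegative $p_i,q_i\in A$ with $\sigma(p_i)b_i=\sigma(q_i)$ and $\{p_i=0\}=\{g=0\}$. Lemma~\ref{lem:scalar} gives $\{q_i=0\}=\{g=0\}$. The functions $t_i:=q_i\prod_{l\neq i}p_l$ have this same zero set and satisfy $\sigma(t_i)=b_i\prod_l\sigma(p_l)$. So \eqref{eq:W} follows from \eqref{eq:bid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}\textup{(1)}]
Assume \Sk{2}. An admissible triple in $A_X$ may be scaled so as to lie in $A$. Applying \Sk{2} to $y_3$ with the constraints $-y_1,-y_2$ then gives the weights $\sigma(t_1),\sigma(t_2),1$. Thus $A_X$ satisfies \Cn{3}, and hence every \Cn{n}.

Let $F\subseteq\{g>0\}$. There are positive $a_i\in A$ with $a_ng>h:=\sum_{i=1}^ka_if_i$. Then $\{h\geq0\}\subseteq\{g>0\}$, and \Sk{1} gives $g=\sigma(t_0)+\sigma(t)h$ with $t_0,t\in A$ positive. By \Sk{0}, each $\sigma(t)a_i$ equals $\sigma(t_i)$ for some positive $t_i\in A$. This proves \Sk{k}; the converse is trivial.
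\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}\textup{(2)}]
Assume \Wk{2}, and let $g\in A$ and $Y:=\{g\neq0\}$. By Lemmas~\ref{lem:three} and~\ref{lem:local}, it suffices to prove \Cn{3} for $A_Y$. Multiplying an admissible triple by its denominators and by $g^2$, we may suppose that it is the restriction of a triple $y\in A^3$ that vanishes off $Y$. Then $\{-y_2\geq0\}\cap\{-y_3\geq0\}\subseteq\{y_1\geq0\}$ on all of $X$. So \Wk{2} gives a nonnegative combination of $y_1,y_2,y_3$, with nonnegative coefficients in $A$, in which the coefficient of $y_1$ is positive on $\{y_1\neq0\}$.

Do the same for $y_2$ and $y_3$, and add. We obtain nonnegative $c_i\in A$ with $\sum_ic_iy_i\geq0$ and $c_i>0$ on $\{y_i\neq0\}$. The functions $c_i(K+y_i)$ are nonnegative, and
\[
\textstyle\sum_ic_i(K+y_i)y_i=K\sum_ic_iy_i+\sum_ic_iy_i^2>0\quad\text{on }Y.
\]
Lemma~\ref{lem:perturb} now provides weights. Again the converse is trivial.
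\end{proof}

The last assertion of the theorem follows from the next proposition.

\begin{proposition}
There are an ordered field $R$ and a field $A\subseteq R^X$ which, for $\sigma=\rho=\ReLU$, satisfies \Sk{1} and \Wk{1}, but neither \Sk{2} nor \Wk{2}.
\end{proposition}

\begin{proof}
Every nonzero element of $R:=\Q(u,v)$ has a leading term $cu^iv^j$ in $\Q((u))((v))$; order $R$ by the sign of $c$. Let $X:=\{\pm1\}^2$, and let $A$ be the copy of $R$ in which $f$ is the function $(\alpha,\beta)\mapsto f(\alpha u,\beta v)$. The sign of $f$ at $(\alpha,\beta)$ is that of $c\alpha^i\beta^j$. Thus a nonzero element vanishes nowhere and is positive at $0$, $2$ or $4$ points, and in the last case $i$ and $j$ are even.

Let $(y_1,y_2)$ be admissible. If one entry, say $y_1$, is positive, then $(1+y_2^2)/y_1$ and $1$ are weights. Otherwise the two entries are positive on complementary pairs of points, so $q:=-y_1/y_2$ is positive, and
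\[
(1+y_1+y_1^2)\,y_1+(1+y_1^2)q\,y_2=y_1^2>0.
\]
Hence \Cn{2} holds, and \eqref{eq:t} gives \Sk{1}. Since $g$ vanishes either everywhere or nowhere, \Wk{1} follows.

The function $uv$ is positive on $\{u\geq0,v\geq0\}$. A certificate of either kind would read $p\,uv=t_0+t_1u+t_2v$ with $p$ positive and $t_i\geq0$. The nonzero summands have leading exponents in distinct classes modulo $2$, so their leading terms cannot cancel.
\end{proof}

\subsection{Even powers}

\begin{proof}[Proof of Theorem~\ref{thm:powers}]
Pass to the real closure of $R$, with the functions of Example~\ref{ex:main}.

(1) The condition on roots is \Sk{0}. If \Sk{1} holds and $f\in A$ is positive, then $\{-f\geq0\}$ is empty, so $-1=t_0^{2d}-t_1^{2d}f$ for some $t_0,t_1\in A$. This gives (A1$^-$).

Conversely, assume \Sk{0} and (A1$^-$). Then $A$ is closed under square roots of positive functions, and so is $A_X$, as $\sqrt{a/b}=\sqrt{ab}/b$. Let $F\subseteq\{g>0\}$. Lemma~\ref{lem:nu} for $A_X$ gives positive $b,a_1,\ldots,a_k\in A$ such that $\varphi:=bg-\sum_ia_if_i$ is positive. We cannot divide by $b$, so we approximate $1/b$ within $A$. Choose $c\in A$ with $cb\varphi\geq1$, and put
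\[
J:=c\,(1+g^2),\qquad v:=\sqrt{b^2J^2+2J}-bJ.
\]
These are positive elements of $A$, and $v^2=2J(1-bv)$. In particular $v<1/b$, so that
\[
\frac{v|g|}{2J}\leq\frac{|g|}{2bc\,(1+g^2)}<\varphi .
\]
Therefore the element
\[
s_0:=g-\textstyle\sum_iva_if_i=v\varphi+(1-bv)g=v\bigl(\varphi+vg/(2J)\bigr)
\]
of $A$ is positive. The positive $2d$-th roots of $s_0,va_1,\ldots,va_k$ are the required witnesses.

(2) Assume \Wk{0}, and let $g\in A$ and $Y:=\{g\neq0\}$. Let $a,b\in A$ be positive on $Y$. Then $g^4ab\geq0$ on $X$, so $p^{2d}g^4ab=t^{2d}$ for some $p,t\in A$ that are positive on $Y$. Hence $\sqrt{a/b}=t^d/(p^dg^2b)$ lies in $A_Y$. Thus $A_Y$ satisfies (A$\nu$), and Lemmas~\ref{lem:nu} and~\ref{lem:local} give \Wp{k}. The converse is trivial.
\end{proof}

\section{Verification of the examples}\label{sec:verification}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
The elements of $P_r$ are analytic and semialgebraic. A continuous semialgebraic function on $\R^r$ is bounded in absolute value by $C(1+\|x\|^2)^l$ for some $C>0$ and $l\in\N$ \cite[Proposition~2.6.2]{BCR}. Applied to $1/f$, this gives (A1$^-$), so Theorem~\ref{thm:powers} applies. Any ring that contains the polynomials and satisfies \Sk{0} contains $P_r$.

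The ring $P_r$ is integral over the polynomial ring, which is integrally closed in its field of fractions. Hence $(1+x_1^2)^{-1}\notin P_r$. Finally, $\xi(x_1)$ is not analytic for any gate $\xi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
On $(0,+\infty)$, inversion and the root functions are definable and $C^\infty$, and over $\R$ they are analytic. So each algebra satisfies (A0), (A1), (A3s) and, by Example~\ref{ex:main}, (A$\nu$). Substituting definable families into a fixed term yields a definable family.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Axioms (A0), (A2) and (A3w) hold by the definition of $A$. By induction on its construction, an element of $A$ is polynomial on some nonempty open subset of any given nonempty open set.

Suppose that (A2) and (A5w) hold for some gate $\xi$, and apply (A5w) to $g=\ReLU(x_1)$ and $f=\ReLU(x_2)$. On some open disc in the positive quadrant, the functions $\xi(x_1^2)$ and $\xi(x_1+4x_2)$, and their product divided by $x_1+x_2$, are all polynomial. The first two have the forms $P(x_1)$ and $Q(x_1+4x_2)$ with $P,Q\neq0$. Then $x_1+x_2$ divides $P(x_1)Q(x_1+4x_2)$, so that $P(x_1)Q(-3x_1)=0$, a contradiction.
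\end{proof}

\section{Concluding remarks}

In a ring of functions closed under $\sigma$, the existence of strict and weak certificates is decided by systems of two constraints, and for even powers it is decided by conditions on single functions. Some quantitative questions remain. We do not know whether the size $O(k^2)$ of the program without a gate is optimal, nor whether such certificates can have polynomial length when written out as terms. The proof of Theorem~\ref{thm:height} minimises the height, but we have not estimated the exponents $M$ that it uses. For the weak theorem we have reduced the hypotheses and strengthened the conclusion, but have not shortened the certificate of \cite{KGMM}.

\end{document}
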